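\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\LL}{\mathbb L}
\newcommand{\ind}{\perp\!\!\!\perp}

\begin{document}

\title{Uniformly Valid Tests for Treatment Effect Heterogeneity under Unrestricted Covariate-Dependent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article develops tests of two hypotheses about a right-censored duration: that treatment changes its distribution in no covariate subgroup, and that treatment makes it stochastically larger in every subgroup. Treatment is unconfounded, and censoring is independent of the duration given treatment and covariates. Nothing else is assumed about either mechanism, so there is no overlap, tail or smoothness condition on them. If the conditional outcome distributions are H\"older of order $\beta>k/2$ in the $k$ covariates, both tests have size at most $\alpha+n^{-1/2+o(1)}$, uniformly over all propensity scores, censoring laws and covariate laws. When the covariates have a density, the tests are consistent against every violation within the range of follow-up and have power against $n^{-1/2}$ alternatives. The constant $k/2$ cannot be lowered, even in a randomized experiment. The results rest on a linear representation for weighted conditional Kaplan--Meier integrals that is uniform in the data generating process. They provide both extensions left open by Sant'Anna (2021).

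\medskip\noindent\textbf{Keywords:} Conditional stochastic dominance; duration data; Kaplan--Meier; limited overlap; uniform inference.
\end{abstract}

\section{Introduction}

A program may shorten unemployment spells for some workers and lengthen them for others. Evaluators therefore ask whether any subgroup is affected, and whether all subgroups are affected in the same direction (Crump et al., 2008; Hsu, 2017). Duration data make these questions harder. Follow-up ends at different times for different people, and how long it lasts often depends on the characteristics that define the subgroups.

Sant'Anna (2021) tests for a zero conditional distributional effect with two-step Kaplan--Meier integrals. His main theorem gives a Gaussian limit at each fixed null distribution, and the resulting tests detect $n^{-1/2}$ alternatives. The theorem requires that covariates do not affect the probability of being censored, given treatment and duration. It also requires strict overlap, the tail conditions of Stute (1996), $13k$ derivatives of the propensity score and $k$ derivatives of the outcome distributions. His conclusion poses two problems. One is to obtain a representation that is uniform in the data generating process, so that conditional stochastic dominance can be tested. The other is to allow censoring that is independent only given treatment and covariates, which he expects to require more smoothness, truncation and continuous durations.

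We solve both problems with one procedure. It controls size uniformly over \emph{all} propensity scores and \emph{all} conditional censoring distributions. Durations may be continuous, discrete or mixed, and no time horizon is fixed in advance. The only regularity condition for size is outcome smoothness of order $\beta>k/2$.

The procedure has three parts, each built on earlier ideas. First, we estimate conditional survival curves (Beran, 1981) by refitting a local polynomial in every risk set, as in Aalen (1980) and Li and Doss (1995). As in McKeague and Utikal (1990), integration over the covariates restores the parametric rate. We show that the bias depends on the smoothness of the outcome distribution functions alone. Second, a small pilot sample downweights the times and covariate values at which either arm has few people at risk. This resembles the trimming of Crump et al.\ (2009). The weights are nonnegative, so they preserve both null hypotheses exactly, and this is why no tail condition is needed. Third, critical values come from multipliers applied to half-sample differences (McCarthy, 1969), with moment selection as in Andrews and Shi (2013).

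The closest recent paper is Martinussen et al.\ (2026), which tests the same equality null under conditionally independent censoring. It works on a fixed horizon and needs estimates of the propensity score, censoring law and outcome law that converge at suitable rates. Osom et al.\ (2026) also treat censored outcomes through estimated influence functions. For uncensored outcomes, Jain and Luedtke (2026) give a doubly robust kernel test. Lu and Song (2026) test homogeneity of uncensored average effects with outcome smoothness above $k/2$, under strict overlap and with more than $5k$ derivatives of the propensity score. In estimation, the role of $k/2$ is familiar (Newey and Robins, 2018). Pham et al.\ (2023) use balancing weights to estimate marginal survival curves in discrete time, assuming that the inverse at-risk probability is integrable. We know of no earlier test of either hypothesis that combines $n^{-1/2}$ local power with size control over all treatment and censoring mechanisms.

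Section 2 constructs the tests and Section 3 gives their asymptotic theory. Section 4 discusses the smoothness threshold and noncompliance. Section 5 concludes, and the Appendix contains the proofs.

\medskip\noindent\textbf{Notation}: We write $\|\cdot\|$ for the supremum norm, $\Rightarrow$ for weak convergence in that norm, and $\int_0^y$ for an integral over $(0,y]$. With $r=\lceil\beta\rceil-1$, the inequality $\|f\|_\beta\le L$ means that the partial derivatives of $f$ of orders $0,\dots,r$ are bounded by $L$, and that those of order $r$ are $(\beta-r)$-H\"older with constant $L$.

\section{Testing conditional distribution treatment effects under covariate-dependent censoring}

\subsection{Statistical framework}

Let $Y(0),Y(1)\in(0,\infty)$ be potential durations, $T\in\{0,1\}$ the treatment, $X\in[0,1]^k$ the covariates and $C\in(0,\infty]$ the censoring time. Put $Y=Y(T)$, $Q=\min(Y,C)$ and $\delta=1\{Y\le C\}$. The data are $n$ independent copies of $O=(Q,\delta,T,X)$.

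Let $F_t(\cdot|x)$ be the distribution function of $Y(t)$ given $X=x$. Write $S_t=1-F_t$, $\Lambda_t(ds|x)=F_t(ds|x)/S_t(s-|x)$ and $\Upsilon=F_1-F_0$. The hypotheses are
\[
H_0:\ \Upsilon(y|X)=0\ \text{ a.s. for all }y,\qquad
H_0^+:\ \Upsilon(y|X)\le0\ \text{ a.s. for all }y .
\]

\begin{assumption}\label{a1}
$Y(t)\ind T\mid X$ for $t=0,1$, and $Y\ind C\mid(T,X)$.
\end{assumption}

\begin{assumption}\label{a2}
There are versions of $F_0,F_1$, defined for all $x\in[0,1]^k$, with $\|F_t(y|\cdot)\|_\beta\le L$ for all $y$ and $t$.
\end{assumption}

For fixed $\beta>0$ and $L\ge1$, let $\cP=\cP(\beta,L)$ be the set of all laws that satisfy these two assumptions. Except in Theorem \ref{t5}(ii), we take $\beta>k/2$. Lowering $\beta$ and enlarging $L$ if necessary, we may assume $\beta\le\lfloor k/2\rfloor+1$, so that $r=\lfloor k/2\rfloor$.

The censoring condition is the one proposed in the conclusion of Sant'Anna (2021). It covers his leading case $C\ind(Y,X,T)$, although it is not nested with his general Assumption 2.2. The propensity score may be zero or one on an arbitrary set, and $C$ may be a discontinuous deterministic function of $(T,X)$. Assumption \ref{a2} asks for a bound that is uniform in $y$, but for no smoothness in $y$.

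\subsection{Characterization of the null hypotheses}

Define the follow-up and at-risk probabilities
\[
G_t(y|x)=P(T=t,C\ge y|X=x),\qquad \pi_t(y|x)=G_t(y|x)S_t(y-|x).
\]
Let $\cZ$ be the set of $z=(y,B,u)$, where $y>0$, $u\in[0,1]$ and $B\subset[0,1]^k$ is a closed rectangle. Put
\[
\omega(y,u|x)=\min\{u,\pi_0(y|x),\pi_1(y|x)\}^2,\qquad
I(z)=\E[\omega(y,u|X)\Upsilon(y|X)1_B(X)].
\]

\begin{lemma}\label{l1}
Let $P\in\cP$. Then $I\le0$ on $\cZ$ if and only if, for every $y$, $\Upsilon(y|X)\le0$ a.s.\ on $\{G_0(y|X)G_1(y|X)>0\}$. The same holds with equalities in place of the two weak inequalities.
\end{lemma}

The weighted moments thus retain every restriction at times and covariate values where both arms are followed. If $\pi_0(y|\cdot)$ and $\pi_1(y|\cdot)$ are at least $u$ and $B=[0,x]$, then $I(z)/u^2$ is the moment $\E[\Upsilon(y|X)1\{X\le x\}]$ used by Sant'Anna (2021).

\subsection{Test statistics}

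The tests use a block size $m$, a cell width $h$ and a threshold $\rho>0$. All three depend on $n$, and $m$ and $1/h$ are integers.

\begin{assumption}\label{a3}
(i) $m\le n^{1/8}$ eventually, and $\log\log n=o(\log m)$. (ii) $\rho\to0$ and $\rho\log m\to\infty$. (iii) $nh^k/m\to\infty$ and $m\sqrt n\,h^\beta\to0$.
\end{assumption}

This assumption is maintained throughout. The single choice
\begin{equation}\label{tune}
m=\lceil e^{\sqrt{\log n}}\rceil,\qquad 1/h=\lceil(n/m^2)^{1/k}\rceil,\qquad \rho=(\log n)^{-1/4}
\end{equation}
satisfies it for every $\beta>k/2$, so neither $\beta$ nor $L$ has to be known.

Partition $[0,1]^k$ into cubic cells $D$ of side $h$, and let $D(x)$ be the cell containing $x$. Write $P_D$ and $\E_D$ for conditioning on $X\in D$. On each cell, let $b(x)$ be a basis of the polynomials of degree at most $2r$ that is orthonormal for the uniform distribution on the cell and has first element $1$.

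Call $D$ \emph{active} if it contains $n_D\ge3m$ observations. In an active cell, the first $m$ observations in sample order form the \emph{pilot}. The following ones are grouped, in order, into as many pairs of \emph{blocks} of size $m$ as possible. Let $a_D\in[1,5/2]$ be $n_D$ divided by the number of observations in these blocks. In sums over blocks $J$, the letter $D$ denotes the cell of $J$.

Put $R_{ti}(s)=1\{T_i=t,Q_i\ge s\}$, $N_{ti}(s)=\delta_i1\{T_i=t,Q_i\le s\}$ and $b_i=b(X_i)$. For a block or pilot $J$, define
\[
\hat\Gamma_{tJ}(s)=\frac1m\sum_{i\in J}R_{ti}(s)b_ib_i',\qquad \Gamma_{tD}(s)=\E_D[R_t(s)b(X)b(X)'].
\]
Let $\hat A_{tJ}(s)=\hat\Gamma_{tJ}(s)^{-1}$ if $\lambda_{\min}(\hat\Gamma_{tJ}(s))\ge\rho/4$, and let $\hat A_{tJ}(s)=0$ otherwise. For $x\in D$ set
\[
\hat\Lambda_{tJ}(y|x)=\frac1m\sum_{i\in J}\int_0^y b(x)'\hat A_{tJ}(s)b_i\,dN_{ti}(s),\qquad
\hat S_{tJ}(y|x)=\prod_{s\le y}\{1-\Delta\hat\Lambda_{tJ}(s|x)\},
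\]
and $\hat\Upsilon_J=\hat S_{0J}-\hat S_{1J}$. When $k=1$, $\hat S_{tJ}$ is the ordinary Kaplan--Meier curve of arm $t$ in the block, stopped when few people remain at risk.

Let $\lambda_D(y)=\min_t\lambda_{\min}(\Gamma_{tD}(y))$, and let $\hat\lambda_D(y)$ be its analogue computed from the pilot. The weights are
\[
\hat\omega_D(y,u)=\min\{u,(\hat\lambda_D(y)-\rho)_+\}^2 ,
\]
and $\omega_D$ denotes the same expression with $\lambda_D$. The test process is
\[
\hat I_n(z)=\sum_JZ_J(z),\qquad Z_J(z)=\frac{a_D}{n}\,\hat\omega_D(y,u)\sum_{i\in J}\hat\Upsilon_J(y|X_i)1_B(X_i).
\]
The statistics are $KS_n=\sqrt n\|\hat I_n\|$ and $KS_n^+=\sqrt n\sup_{\cZ}\hat I_n$.

\subsection{Estimation of critical values}

\begin{enumerate}
\item For each pair of blocks $(J,J')$, draw an independent standard normal variable $V_{JJ'}$. Form $\nu_n^*=\sqrt n\sum_{(J,J')}V_{JJ'}(Z_J-Z_{J'})$.
\item Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\|\nu_n^*\|$ given the data. Let $\hat c_\alpha^+$ be that of $\sup_{\hat\cZ}\nu_n^*$, where $\hat\cZ=\{z:\sqrt n\hat I_n(z)\ge-\log n\}$.
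\item Reject $H_0$ if $KS_n>\hat c_\alpha+\rho$. Reject $H_0^+$ if $KS_n^+>\hat c_\alpha^++\rho$.
\end{enumerate}

\section{Asymptotic Theory}

\subsection{A uniform linear representation}

Let $\cG$ be the $\sigma$-field generated by the cell labels of all observations and by the pilot data. Define
\[
\bar I_n(z)=\sum_{D\text{ active}}\frac{n_D}{n}\hat\omega_D(y,u)\,\E_D[\Upsilon(y|X)1_B(X)],\qquad
\nu_n=\sqrt n(\hat I_n-\bar I_n).
\]
The centering $\bar I_n$ is $\cG$-measurable. For every $n$, it is zero under $H_0$ and nonpositive under $H_0^+$.

Let $M_t(y)=N_t(y)-\int_0^yR_t(s)\Lambda_t(ds|X)$. When $S_t(y-|x)>0$, put $U_t(s,y|x)=S_t(y|x)/S_t(s|x)$ for $s<y$, $U_t(y,y|x)=1$, and $\kappa_t(s,y|x)=S_t(s-|x)U_t(s,y|x)$. For $X\in D$ and $\lambda_D(y)\ge\rho/2$, define
\begin{align*}
v_{tD}(s;y,B)&=\E_D[1_B(X)\kappa_t(s,y|X)b(X)],\\
\phi(O;y,B)&=\sum_{t=0}^1(2t-1)\int_0^yv_{tD}(s;y,B)'\Gamma_{tD}(s)^{-1}b(X)\,dM_t(s)\\
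&\qquad+\Upsilon(y|X)1_B(X)-\E_D[\Upsilon(y|X)1_B(X)].
\end{align*}
These are well defined for large $n$ by Lemma \ref{haz}. Set $\psi_n(O;z)=\omega_D(y,u)\phi(O;y,B)$, which is read as zero when $\omega_D=0$. It has mean zero in every cell. Let
\[
\LL_n(z)=n^{-1/2}\sum_J\sum_{i\in J}a_D\psi_n(O_i;z).
\]

\begin{lemma}\label{rep}
For large $n$, $|\psi_n|$ is bounded by a constant that does not depend on $n$ or $P\in\cP$. For every $q>0$,
\[
\sup_{P\in\cP}P\big(\|\nu_n-\LL_n\|>m^{-1/3}\big)=O(n^{-q}).
\]
\end{lemma}

\subsection{Uniform size and the asymptotic null distribution}

The next theorem is our main result.

\begin{theorem}\label{t1}
There is an $n_0$, depending only on $k,\beta,L$ and the tuning sequences, such that for all $n\ge n_0$, $\alpha\in(0,1)$ and $P\in\cP$:
\begin{enumerate}
\item[(i)] $P(\|\nu_n\|>\hat c_\alpha+\rho)\le\alpha+m^3/\sqrt n$. In particular, under $H_0$, the probability of rejecting $H_0$ is at most $\alpha+m^3/\sqrt n$.
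\item[(ii)] Under $H_0^+$, the probability of rejecting $H_0^+$ is at most $\alpha+m^3/\sqrt n$.
\end{enumerate}
Moreover, for fixed $\alpha$, the variables $\|\nu_n\|$, $\hat c_\alpha$ and $\hat c_\alpha^+$ are $O_P(1)$ uniformly over $\cP$.
\end{theorem}

With (\ref{tune}), the excess size is at most $n^{-1/2+o(1)}$. The last assertion shows that uniformity is achieved with bounded critical values.

At a fixed law, the limit involves
\[
\psi(O;z)=\omega(y,u|X)1_B(X)\sum_{t=0}^1(2t-1)\int_0^y\frac{\kappa_t(s,y|X)}{\pi_t(s|X)}\,dM_t(s),
\]
again read as zero where $\omega=0$.

\begin{theorem}\label{t2}
Let $P\in\cP$ satisfy $H_0$, and let $X$ have a Lebesgue density. Then $\sqrt n\hat I_n\Rightarrow C_\infty$ on $\cZ$, where $C_\infty$ is a tight centered Gaussian process with covariance $\E[\psi(O;z)\psi(O;z')]$. If $C_\infty\not\equiv0$ and $\alpha<1/2$, the rejection probability of each test tends to $\alpha$.
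\end{theorem}

Under $H_0$, $\psi$ is $\omega1_B$ times the efficient augmented inverse probability weighted score for the survival contrast (Westling et al., 2024). The limit is therefore that of an infeasible process which uses the true propensity score, censoring law and outcome law.

\subsection{Power against fixed and local alternatives}

\begin{theorem}\label{t3}
Let $P\in\cP$, and let $X$ have a Lebesgue density. If
\[
P\{\Upsilon(y|X)\ne0,\ G_0(y|X)G_1(y|X)>0\}>0\quad\text{for some }y,
\]
then $H_0$ is rejected with probability tending to one. If this condition holds with $\Upsilon(y|X)>0$, the same is true of $H_0^+$.
\end{theorem}

For local alternatives, take $P$ as in Theorem \ref{t2}, with $F_0=F_1=F$. Let $P^\dagger\in\cP$ have the same $F_0$ and the same law of $(X,T,C)$, but $F_1=F^\dagger$. Put $g=F^\dagger-F$ and, for $\theta\ge0$,
\[
P_n=(1-\theta/\sqrt n)P+(\theta/\sqrt n)P^\dagger .
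\]
Then $P_n\in\cP$ for $n\ge\theta^2$, and its treatment effect is $\Upsilon=\theta g/\sqrt n$. Let $R(z)=\E[\omega(y,u|X)g(y|X)1_B(X)]$, with $\omega$ computed under $P$.

\begin{theorem}\label{t4}
Under $P_n$, $\sqrt n\hat I_n\Rightarrow C_\infty+\theta R$. Suppose that $R\not\equiv0$ and $\alpha<1/2$. Then the lower limit of the power of the test of $H_0$ tends to one as $\theta\to\infty$. If the law of $O$ under $P^\dagger$ has a square-integrable density with respect to its law under $P$, the limiting power exceeds $\alpha$ for every $\theta>0$. If also $R\ge0$, both statements hold for the test of $H_0^+$.
\end{theorem}

\section{Further results}

\subsection{The smoothness threshold}

We now measure alternatives by unweighted moments. Fix $\varepsilon\in(0,1/8]$. Let $\mathcal Q(\gamma)$ consist of the $P\in\cP(\beta,L)$ under which $X$ has a density with values in $[\varepsilon,1/\varepsilon]$ and, for some $y$ and $B$,
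\[
\min_t\pi_t(y|X)\ge\varepsilon\ \text{ a.s.},\qquad \E[\Upsilon(y|X)1_B(X)]\ge\gamma .
\]

\begin{theorem}\label{t5}
(i) If $\beta>k/2$ and $\sqrt n\gamma_n\to\infty$, the power of both tests tends to one uniformly over $\mathcal Q(\gamma_n)$.

(ii) Let $\beta<k/2$ and $0<\gamma_n=o(n^{-2\beta/(2\beta+k)})$. Every sequence of tests of $H_0$ with size at most $\alpha+o(1)$ over $\cP(\beta,L)$ has minimal power at most $\alpha+o(1)$ over $\mathcal Q(\gamma_n)$. This remains true if treatment is known to be assigned by a fair coin.
\end{theorem}

The exponent in (ii) is smaller than $1/2$. Uniform detection at the parametric rate is thus possible above $k/2$ and impossible below it. The proof of (ii) adapts the mixture construction of Robins et al.\ (2009), with censoring as the source of selection.

\subsection{The local treatment effect setup}

Suppose that a binary instrument $Z$ is independent of the potential durations and the potential treatments $T(0)\le T(1)$, given $X$. Suppose also that $P(T(1)>T(0)|X)>0$ a.s. The conditional distribution functions of $Y(T(1))$ and $Y(T(0))$ differ by this probability times the conditional effect for compliers. The two effects therefore have the same sign. If Assumptions \ref{a1} and \ref{a2} hold with $Z$ as the treatment, our tests and theorems apply to the complier hypotheses without change.

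\section{Conclusion and open questions}

Zero conditional effects and conditional stochastic dominance can be tested at the parametric rate, with uniform size control, whatever the propensity score and the conditional censoring law. Several questions remain. We do not settle the boundary $\beta=k/2$. Doubly robust tests may be valid below it when the other nuisance functions can be estimated well. We have not treated hypotheses about average effects or about a subvector of $X$. Finally, (\ref{tune}) is an asymptotic prescription, and the choice of tuning parameters in finite samples needs separate study.

\appendix
\section{Proofs}

The letter $K$ denotes constants that depend only on $k,\beta,L$. The letter $\ell$ denotes deterministic factors of size $m^{o(1)}$ that do not depend on $P$. Both may change from line to line. By Assumption \ref{a3}, $e^{K/\rho}$ and all powers of $\log n$ and $1/\rho$ are such factors. An event is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$, uniformly in $P$. Throughout, $n$ exceeds a threshold that does not depend on $P$.

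Write $\|f\|_V$ for $\|f\|$ plus the total variation of $f$. We use three standard facts.

\begin{enumerate}
\item[(F1)] If $e$ is right-continuous and of bounded variation, then $|\int_0^yf\,de|\le K\|f\|_V\|e\|$. Indeed, a bounded monotone $f$ is a mixture of indicators of intervals.
\item[(F2)] Off a negligible event, the average of $m$ iid monotone random functions bounded by $K$ is uniformly within $m^{-1/2}\log n$ of its mean. This follows from Hoeffding's inequality, applied to the values and one-sided limits at $O(m)$ quantiles of the mean function.
\item[(F3)] Consider the filtration that contains all $(X_i,T_i)$ at time zero and records failures and censorings as they occur. The $M_{ti}$ are orthogonal square-integrable martingales with $d\langle M_{ti}\rangle=R_{ti}(1-\Delta\Lambda_t)\,d\Lambda_t(\cdot|X_i)$ (Fleming and Harrington, 1991, Chapters 1--2).
\end{enumerate}

By the Arzel\`a--Ascoli theorem, the left limits also satisfy $\|F_t(y-|\cdot)\|_\beta\le L$. The jump $\Delta F_t(y|x)$ is therefore continuous in $x$. An atom at some $x$ is then an atom at some rational $x$. Hence the set $\mathcal A$ of all atoms of all $F_t(\cdot|x)$ is countable.

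\subsection{Proof of Lemma \ref{l1}}

The ``if'' part holds because $\omega$ vanishes where $G_0G_1$ does. Conversely, suppose that $\Upsilon(y|x)>0$ and $G_0G_1(y|x)>0$ on a set of $x$ of positive probability. For each such $x$ we find $s\in\mathbb Q\cup\mathcal A\cup\{y\}$ with $\Upsilon(s|x)>0$ and $\pi_0\pi_1(s|x)>0$.

Note that $S_0(y|x)>0$. If $S_1(y-|x)>0$, take $s=y$. Otherwise let $\sigma\le y$ be the right endpoint of $F_1(\cdot|x)$. If $\sigma$ is an atom of $F_1(\cdot|x)$, take $s=\sigma$. If not, take a rational $s<\sigma$ with $0<S_1(s|x)<S_0(y|x)$.

By countability, a single $s$ works with positive probability. A finite signed measure that is nonpositive on all closed rectangles is nonpositive, so $I(s,B,1)>0$ for some $B$. Exchanging the arms gives the statement for equalities. \qed

\subsection{Analysis within a cell}

The first step passes from smooth distribution functions to smooth cumulative hazards. Atoms are allowed, so the formula $\Lambda=-\log S$ is not available.

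\begin{lemma}\label{haz}
Suppose $\lambda_D(y)\ge\rho/2$. For $x\in D$ and $t=0,1$,
\begin{equation}\label{low}
S_t(y-|x)\ge\lambda_D(y)/2,\qquad \Lambda_t(y|x)\le2/\lambda_D(y).
\end{equation}
Moreover, $\Lambda_t(s|x)=b(x)'\mu(s)+e(s,x)$ for $s\le y$, where $\mu$ is right-continuous and of bounded variation, and $|e|\le\ell h^\beta$.
\end{lemma}

\begin{proof}
Drop $t$. The first diagonal entry of $\Gamma_D(y)$ gives
\[
\lambda_D(y)\le\E_DS(y-|X)\le S(y-|x)+Kh^{\min(\beta,1)}.
\]
The last term is $o(\rho)$, which proves (\ref{low}).

Fix $s\le y$ and put $\Phi(x,x')=\int_0^sF(dw|x)/S(w-|x')$ on $D\times D$. Let $\Pi$ be the $L^2(D)$ projection on the polynomials of degree at most $r$. By scaling, its operator norm for $\|\cdot\|$ is at most $K$. Taylor's theorem then gives $\|f-\Pi f\|\le Kh^\beta\|f\|_\beta$ on $D$. Let $\Pi_1$ and $\Pi_2$ act on $x$ and $x'$.

Since $\|1/S(\cdot-|x')\|_V\le K/\rho$ on $(0,y]$, (F1) gives $\|\Phi-\Pi_1\Phi\|\le Kh^\beta/\rho$. Since $\|1/S(w-|\cdot)\|_\beta\le K\rho^{-r-2}$ on $D$, we also have $\|\Phi-\Pi_2\Phi\|\le K\rho^{-r-2}h^\beta$. Therefore
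\[
\|\Phi-\Pi_1\Pi_2\Phi\|\le\|\Phi-\Pi_1\Phi\|+\|\Pi_1(\Phi-\Pi_2\Phi)\|\le\ell h^\beta .
\]
Setting $x'=x$ shows that $\Lambda(s|\cdot)$ is within $\ell h^\beta$ of a polynomial of degree at most $2r$. The projection on such polynomials also has norm at most $K$. We may thus take $\mu(s)=h^{-k}\int_Db(x)\Lambda(s|x)\,dx$.
\end{proof}

The remainder in the next lemma has size about $1/m$, but its mean is far smaller. This is what permits small blocks.

\begin{lemma}\label{block}
Let $J$ consist of $m$ independent draws from $P_D$, and let $\lambda_D(y)\ge\rho/2$. Then $|\hat\Upsilon_J|\le\ell$, $|\phi|\le\ell$, and
\[
\frac1m\sum_{i\in J}\hat\Upsilon_J(y|X_i)1_B(X_i)-\E_D[\Upsilon(y|X)1_B(X)]=\frac1m\sum_{i\in J}\phi(O_i;y,B)+r_J,
\]
where $|r_J|\le\ell$, $|\E r_J|\le\ell h^\beta$ and $\E r_J^2\le\ell/m^2$.
\end{lemma}

\begin{proof}
Fix an arm, drop the subscripts $t,J,D$, and restrict time to $(0,y]$. The matrix $\hat\Gamma$ is nonincreasing in the positive semidefinite order. So $\hat A$ is nondecreasing until it drops to zero, and $\|\hat A\|_V\le K/\rho$. The variation of $\hat\Lambda(\cdot|x)$ is at most $K/\rho$, which gives $\|\hat S(\cdot|x)\|_V\le2e^{K/\rho}\le\ell$. Put $\xi=m^{-1}\sum_ib_iM_i$. By (\ref{low}), $\|\xi\|_V\le\ell$ and $|\phi|\le\ell$. By (F3) and Doob's inequality, $\E\|\xi\|^2\le K/m$.

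Let $\hat v(s)=m^{-1}\sum_i1_B(X_i)\kappa(s,y|X_i)b_i$. Let $\mathcal E$ be the event that $\hat\Gamma-\Gamma$ and $\hat v-v$ are uniformly at most $Km^{-1/2}\log n$. Its complement is negligible by (F2), since $\kappa=U-F(\cdot-)U$ is a difference of monotone functions of $s$.

On $\mathcal E$ we have $\hat A=\hat\Gamma^{-1}$. Substitute $dN_i=dM_i+R_i\{b_i'd\mu+e(ds,X_i)\}$ into $\hat\Lambda$. The polynomial part is reproduced exactly, whoever is at risk, and we obtain
\[
d(\hat\Lambda-\Lambda)(s|x)=b(x)'\hat A\,d\xi+\frac1m\sum_ib(x)'\hat Ab_iR_i\,e(ds,X_i)-e(ds,x).
\]
Duhamel's identity (Gill and Johansen, 1990) states that, for $w\le y$,
\begin{equation}\label{duh}
S(w|x)-\hat S(w|x)=\int_0^w\hat S(s-|x)U(s,w|x)\,d(\hat\Lambda-\Lambda)(s|x).
\end{equation}
Applying (F1) to the terms in $e$, we get on $\mathcal E$
\begin{equation}\label{exp}
S(w|x)-\hat S(w|x)=\int_0^w\hat S(s-|x)U(s,w|x)b(x)'\hat A(s)\,d\xi(s)+O(\ell h^\beta),
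\end{equation}
uniformly in $w\le y$ and $x\in D$. Off $\mathcal E$, the same equation holds with error $O(\ell)$. By (F1), the integral is at most $\ell\|\xi\|$ in absolute value. Hence $\E\sup_{w,x}|\hat S-S|^2\le\ell/m$.

Take $w=y$ and $x=X_i$ in (\ref{exp}), multiply by $1_B(X_i)$ and average. The main term becomes $\int_0^y\tilde v'\hat A\,d\xi$, where $\tilde v$ is $\hat v$ with the factor $S(s-|X_i)$ replaced by $\hat S(s-|X_i)$. The process $\Xi=\tilde v'\hat A-v'\Gamma^{-1}$ is predictable and bounded by $\ell$. The preceding bounds give $\E\|\Xi\|^2\le\ell/m$. By (F3) and (\ref{low}),
\[
\E\int_0^y\Xi\,d\xi=0,\qquad
\E\Big(\int_0^y\Xi\,d\xi\Big)^2\le\frac{K}{m\rho}\E\|\Xi\|^2\le\frac{\ell}{m^2}.
\]
The remainder $r_J$ is the difference between the two arms of this integral plus the averaged error in (\ref{exp}). Since $n^{-1}\le h^\beta\le1/m$, the claims follow.
\end{proof}

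For a law $P'$ and indices $z,z'$ with $y\le y'$, define the pseudometric
\[
d_{P'}(z,z')=|u-u'|+P'(X\in B\triangle B')+P'(y\le Q<y')+\sum_tP'(y<Y(t)\le y'),
\]
and abbreviate $d_{P_D}$ to $d_D$.

\begin{lemma}\label{inc}
We have $|\psi_n|\le K$ and $\E_D\{\psi_n(O;z)-\psi_n(O;z')\}^2\le Kd_D(z,z')$. For $X\in D$, the difference $|\psi_n(O;z)-\psi_n(O;z')|$ is at most
\[
\frac K\rho\Big[d_D(z,z')+1\{y<Q\le y'\}+1_{B\triangle B'}(X)+\sum_t\{F_t(y'|X)-F_t(y|X)\}\Big].
\]
\end{lemma}

\begin{proof}
Let $H_t(s,x;z)=1\{s\le y\}\omega_D(y,u)v_{tD}(s;y,B)'\Gamma_{tD}(s)^{-1}b(x)$ be the integrand in $\psi_n$. We have $\omega_D\le\lambda_D(y)^2$, and $\Gamma_{tD}(s)^{-1}$ has norm at most $1/\lambda_D(y)$ for $s\le y$. Hence
\begin{equation}\label{Hb}
|H_t(s,x;z)|\le K\lambda_D(y).
\end{equation}
Together with (\ref{low}), this gives $|\psi_n|\le K$.

Next, $0\le\lambda_D(y)-\lambda_D(y')\le KP_D(y\le Q<y')$. Consequently
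\[
|\omega_D(y,u)-\omega_D(y',u')|\le K\lambda_D(y)d_D(z,z').
\]
If $\omega_D(y',u')>0$ and $s\le y<y'$, then by (\ref{low})
\[
|\kappa_t(s,y|x)-\kappa_t(s,y'|x)|\le1-U_t(y,y'|x)\le\frac{2\{F_t(y'|x)-F_t(y|x)\}}{\lambda_D(y')} .
\]
Changing first the weight and then $v_{tD}$, we obtain
\[
|H_t(s,x;z)-H_t(s,x;z')|\le Kd_D(z,z')+K1\{y<s\le y'\}.
\]
The variance bound follows from (F3). For the pathwise bound, note that $H_t(s,x;\cdot)$ vanishes unless $\lambda_D(s)>\rho$, and that $\Lambda_t(ds|x)\le(2/\rho)F_t(ds|x)$ at such $s$. The terms of $\psi_n$ that involve $\Upsilon$ satisfy both bounds directly.
\end{proof}

\subsection{Proof of Lemma \ref{rep}}

Boundedness is part of Lemma \ref{inc}. By (F2) and a union bound over the active cells, off a negligible event,
\begin{equation}\label{pilot}
\max_{D\text{ active}}\|\hat\lambda_D-\lambda_D\|\le Km^{-1/2}\log n .
\end{equation}
From now on we condition on $\cG$ and assume (\ref{pilot}). The blocks are then independent samples from the $P_D$. Both $\hat\omega_D$ and $\omega_D$ vanish unless $\lambda_D(y)\ge\rho/2$. Put $\tilde P=\sum_D(n_D/n)P_D$.

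\emph{Step 1: discretization.} An index $z$ has $2k+2$ real coordinates. Given a law $P'$ and $\eta\in(0,1)$, cut each axis at quantiles into $O(1/\eta)$ points and open intervals, each open interval having mass at most $\eta$. For $y$, mass refers to the laws of $Q,Y(0),Y(1)$. For an endpoint of $B$, it refers to the corresponding coordinate of $X$. For $u$, it is length. This gives
\begin{equation}\label{ent}
\text{a partition of $\cZ$ into at most $(K/\eta)^{2k+2}$ boxes of $d_{P'}$-diameter at most $K\eta$.}
\end{equation}
Take $P'=\tilde P$ and $\eta=1/n$, and also cut the $y$-axis at all pilot values of $Q$. Let $\cZ_n$ contain one point from each box, so that $|\cZ_n|\le n^K$.

For each open interval, the number of block observations whose $Q_i$, or relevant coordinate of $X_i$, falls in it has mean at most one. On the $y$-axis, so does the sum over these observations of the $F_t(\cdot|X_i)$-mass of the interval. By Chernoff's bound, all these sums are at most $\log^2n$ off a negligible event.

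Within a box, $\hat\omega_D$ changes by at most $2/n$. The sum $\sum_{i\in J}\hat\Upsilon_J(y|X_i)1_B(X_i)$ is constant for all but $K\log^2n$ blocks, and $\sqrt n|Z_J|\le m\ell/\sqrt n$. Using Lemma \ref{inc} for $\LL_n$ and (\ref{ent}) for $\bar I_n$, we conclude that
\begin{equation}\label{osc}
\sqrt n\hat I_n,\ \sqrt n\bar I_n\text{ and }\LL_n\text{ oscillate by at most $m\ell/\sqrt n$ on each box.}
\end{equation}
The same holds for $\nu_n^*$ off the negligible event $\max|V_{JJ'}|>\log n$.

\emph{Step 2: the remainder.} By Lemma \ref{block}, $\nu_n-\LL_n=\sum_J\zeta_J$, where
\[
\zeta_J(z)=\frac{ma_D}{\sqrt n}\Big\{\hat\omega_Dr_J+(\hat\omega_D-\omega_D)\frac1m\sum_{i\in J}\phi(O_i;y,B)\Big\},
\]
and $\zeta_J=0$ if $\lambda_D(y)<\rho/2$. There are at most $n/m$ blocks. Lemma \ref{block} and (\ref{pilot}) give
\begin{equation}\label{rem}
\Big|\sum_J\E[\zeta_J|\cG]\Big|\le\ell\sqrt nh^\beta\le\frac\ell m,\qquad
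\sum_J\operatorname{Var}(\zeta_J|\cG)\le\frac\ell m,\qquad |\zeta_J|\le\frac{m\ell}{\sqrt n}.
\end{equation}
By Bernstein's inequality, $|\sum_J\zeta_J(z)|>m^{-1/3}/2$ has probability at most $2\exp(-m^{1/3}/\ell)$. A union bound over $\cZ_n$ and (\ref{osc}) finish the proof. \qed

\subsection{Proof of Theorem \ref{t1}}

Say that the laws of real variables $W,W'$ are \emph{$(\eta,\epsilon)$-close} if $P(W>x+\eta)\le P(W'>x)+\epsilon$ for all $x$, and likewise with $W$ and $W'$ exchanged. The next lemma is a simple form of results of Chatterjee (2006) and Chernozhukov et al.\ (2013, 2015).

\begin{lemma}\label{gauss}
Let $p\ge2$ and $\eta>0$.

(a) Consider a sum of $N$ independent centered vectors in $\mathbb R^p$ with coordinates bounded by $c$, and a centered Gaussian vector with the same covariance. The laws of their largest coordinates are $(\eta,KNc^3\eta^{-3}\log^{7/2}p)$-close.

(b) If the covariances of two centered Gaussian vectors differ by at most $c$ in each entry, the laws of their largest coordinates are $(\eta,Kc\eta^{-2}\log p)$-close.
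\end{lemma}

\begin{proof}
With $\tau=2\eta^{-1}\log p$, the function $\tau^{-1}\log\sum_je^{\tau w_j}$ lies between $\max w$ and $\max w+\eta/2$. Compose it with a smooth step that rises from 0 to 1 on $[x+\eta/2,x+\eta]$. The result lies between $1\{\max w>x+\eta\}$ and $1\{\max w>x\}$. The absolute values of its second and third partial derivatives sum to at most $K\eta^{-2}\log p$ and $K\eta^{-3}\log^2p$, respectively.

For (a), replace the summands one at a time by Gaussian vectors with the same covariances, and expand to third order. The largest absolute coordinate of each such vector has third moment at most $Kc^3\log^{3/2}p$. For (b), differentiate the expectation along $\sqrt s\,W+\sqrt{1-s}\,W'$, with $W,W'$ independent, and integrate by parts.
\end{proof}

We keep conditioning on $\cG$. Let $W$ be a centered Gaussian vector on $\cZ_n$ with the conditional covariance of $\nu_n$.

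\emph{Step 1: coupling.} The two blocks of a pair are iid. The bootstrap covariance
\[
n\sum_{(J,J')}(Z_J-Z_{J'})(z)\,(Z_J-Z_{J'})(z')
\]
is therefore exactly unbiased for that of $W$, whether or not a null hypothesis holds. It has at most $n/m$ independent terms, each bounded by $m^2\ell/n$. By Hoeffding's inequality, its error is at most $m^{3/2}\ell/\sqrt n$ on $\cZ_n^2$ off a negligible event.

Let $f$ be $\|\cdot\|$, or the supremum over a nonempty $\cG$-measurable subset of $\cZ$. In the second case, $f(W)$ is the maximum over the boxes that meet the subset. The bias in (\ref{rem}) and the oscillations in (\ref{osc}) are $o(\rho)$. Apply Lemma \ref{gauss} with $\eta=\rho/4$. By part (a), the conditional law of $f(\nu_n)$ is $(\rho/2,\epsilon_n)$-close to that of $f(W)$, where $\epsilon_n=m^2\ell/\sqrt n$. By part (b), so is the bootstrap law of $f(\nu_n^*)$, off a negligible event. Thus
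\begin{equation}\label{close}
\text{the laws of $f(\nu_n)$ given $\cG$ and of $f(\nu_n^*)$ given the data are $(\rho,2\epsilon_n)$-close.}
\end{equation}

\emph{Step 2: coverage.} Let $\hat c$ be the bootstrap $(1-\alpha)$-quantile of $f(\nu_n^*)$. We may assume $\alpha+2\epsilon_n<1$. Put $x_0=\inf\{x:P(f(\nu_n)>x|\cG)\le\alpha+2\epsilon_n\}$, which is $\cG$-measurable. When (\ref{close}) holds, $\hat c+\rho\ge x_0$. Hence
\begin{equation}\label{cover}
P(f(\nu_n)>\hat c+\rho)\le\alpha+3\epsilon_n .
\end{equation}
Since $\epsilon_n=o(m^3/\sqrt n)$, this proves (i).

\emph{Step 3: tightness.} We can write $W=W_1+W_2$ with jointly Gaussian $W_1,W_2$ that have the conditional covariances of $\LL_n$ and $\sum_J\zeta_J$. By Lemma \ref{inc}, $W_1$ has variances at most $K$ and increment variances at most $Kd_{\tilde P}$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) and (\ref{ent}) give $\E\|W_1\|\le K$. By (\ref{rem}) and $|\cZ_n|\le n^K$, we have $\E\|W_2\|\le\ell/\sqrt m$. Gaussian concentration then gives $P(\|W\|>K+x)\le e^{-x^2/K}$.

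By Step 1, $\|\nu_n\|$ and $\hat c_\alpha$ are uniformly $O_P(1)$, and $P(\|\nu_n\|>\frac12\log n)\le2\epsilon_n$. All processes vanish at $u=0$, so $0\le\hat c_\alpha^+\le\hat c_\alpha$.

\emph{Step 4: moment selection.} Let $\cZ^0=\{z:\sqrt n\bar I_n(z)\ge-\frac12\log n\}$. This set is $\cG$-measurable and contains the indices with $u=0$. If $\|\nu_n\|\le\frac12\log n$, then $\cZ^0\subset\hat\cZ$, and $\hat I_n<0$ outside $\cZ^0$. Under $H_0^+$ we also have $\sqrt n\hat I_n\le\nu_n$. On this event, therefore, $KS_n^+\le\sup_{\cZ^0}\nu_n$, and $\hat c_\alpha^+$ is at least the bootstrap quantile for $\cZ^0$. By (\ref{cover}) and Step 3, the rejection probability is at most $\alpha+5\epsilon_n$. This proves (ii). \qed

\subsection{Proofs of Theorems \ref{t2}, \ref{t3} and \ref{t4}}

We work under $P_n$; Theorem \ref{t2} is the case $\theta=0$. At most $3mh^{-k}=o(n)$ observations lie outside the blocks. By the Cauchy--Schwarz inequality,
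\begin{equation}\label{tv}
\E\sum_D|n_D/n-P(X\in D)|\le(nh^k)^{-1/2}\to0 .
\end{equation}
In particular, $\tilde P\to P$ in total variation, in probability.

\emph{Step 1: covariances.} By these facts and $|\psi_n|\le K$, the conditional covariance of $\LL_n$ at $(z,z')$ equals $\E[\psi_n(O;z)\psi_n(O;z')]+o_P(1)$. By (F3), this expectation is
\begin{equation}\label{cov}
\sum_t\E\int H_t(s,X;z)H_t(s,X;z')\{1-\Delta\Lambda_t(s|X)\}G_t(s|X)F_t(ds|X)+O(n^{-1/2}),
\end{equation}
with all quantities computed under $P_n$. The integrand is bounded, so $F_t(ds|X)$ can be replaced by $F(ds|X)$ at a cost of $O(n^{-1/2})$. Passing from $P_n$ to $P$ changes each $\Gamma_{tD}$ by $O(n^{-1/2})$.

Apply the Lebesgue differentiation theorem to the density of $X$ and to its products with $\pi_t(s|\cdot)$. Since $b$ is bounded and orthonormal, for $P$-almost every $x$,
\begin{equation}\label{leb}
\E_{D(x)}b(X)\to(1,0,\dots,0)',\qquad \Gamma_{t,D(x)}(s)\to\pi_t(s|x)\,\mathrm{Id},
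\end{equation}
simultaneously for all positive $s$ in the countable set $\mathbb Q\cup\mathcal A\cup\{y,y'\}$. By monotonicity in $s$, (\ref{leb}) extends to the continuity points of $\pi_t(\cdot|x)$. The remaining values of $s$ are countably many and are not atoms. So (\ref{leb}) holds for $F(\cdot|x)$-almost every $s$.

Fix such $x\notin\partial B$ and $s\le y$. If $\pi_0\pi_1(y|x)>0$, then $\kappa_t(s,y|\cdot)$ under $P$ is continuous at $x$, and its version under $P_n$ converges to it uniformly near $x$. As the first element of $b$ is 1, we get
\[
H_t(s,x;z)\to\omega(y,u|x)1_B(x)\kappa_t(s,y|x)/\pi_t(s|x).
\]
If $\pi_0\pi_1(y|x)=0$, then $H_t\to0$ by (\ref{Hb}) and (\ref{leb}). The factor $1-\Delta\Lambda_t$ converges wherever $S(s-|x)>0$. By dominated convergence, (\ref{cov}) tends to $\E[\psi(O;z)\psi(O;z')]$.

\emph{Step 2: weak convergence.} Lindeberg's theorem now gives conditional convergence of the finite-dimensional distributions of $\LL_n$. The space $(\cZ,d_P)$ is totally bounded by (\ref{ent}), and $d_{\tilde P}\to d_P$ uniformly in probability.

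Apply Lemma \ref{gauss}(a) to the vector of increments $\LL_n(z)-\LL_n(z')$ with $z,z'\in\cZ_n$ and $d_{\tilde P}(z,z')\le\epsilon$. By Lemma \ref{inc}, (\ref{ent}) and Dudley's bound, the maximum of its Gaussian counterpart has mean at most $K\sqrt{\epsilon\log(1/\epsilon)}$ for $\epsilon\le1/2$. With (\ref{osc}), this proves asymptotic $d_P$-equicontinuity. By Lemma \ref{rep}, $\nu_n\Rightarrow C_\infty$ conditionally on $\cG$ in probability, and hence unconditionally.

\emph{Step 3: the drift.} By (\ref{pilot}) and (\ref{tv}), $\sqrt n\bar I_n=\theta R_n+o_P(1)$ uniformly, where $R_n(z)=\E[\omega_{D(X)}(y,u)g(y|X)1_B(X)]$. By (\ref{leb}), $R_n\to R$ pointwise. The $R_n$ are Lipschitz with constant $K$ for the totally bounded pseudometric $d_P+d_{P^\dagger}$, so the convergence is uniform. Thus $\sqrt n\hat I_n\Rightarrow C_\infty+\theta R$. In particular, $\hat\cZ=\cZ$ with probability tending to one. The critical values are uniformly tight by Theorem \ref{t1}, which gives the claims for $\theta\to\infty$.

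\emph{Step 4: exact level.} Suppose $C_\infty\not\equiv0$. The distribution function of a finite Gaussian supremum that is not constant is continuous and strictly increasing to the right of the lower endpoint of its support (Davydov et al., 1998, Theorem 11.1). For $\|C_\infty\|$ and $\sup C_\infty$ this endpoint is zero, because a tight centered Gaussian law charges every ball around zero. The mass at zero is at most $1/2$. By (\ref{close}) and Step 2, $\hat c_\alpha$ and $\hat c_\alpha^+$ converge in probability to the positive $(1-\alpha)$-quantiles $c_\alpha$ and $c_\alpha^+$ of these two variables. This completes the proof of Theorem \ref{t2}.

\emph{Step 5: strict local power.} Let $1+q(O)$ be the square-integrable density in Theorem \ref{t4}. Under $P^\dagger$, $M_0$ is still a martingale, while $\E^\dagger[dM_1|X]=G_1\{dF^\dagger-S^\dagger(s-)d\Lambda\}$. Also $\kappa_1/\pi_1=U_1/G_1$. Identity (\ref{duh}), with $S^\dagger$ in place of $\hat S$, therefore gives
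\[
\E[\psi(O;z)q(O)]=\E^\dagger\psi(O;z)=R(z).
\]
Hence $C_\infty\not\equiv0$, and there is a centered variable $\chi$, jointly Gaussian with $C_\infty$, such that $\E[\chi C_\infty(z)]=R(z)$. By the Cameron--Martin formula, the law of $C_\infty+\theta R$ is equivalent to that of $C_\infty$, and the limiting acceptance probability is
\[
P(\|C_\infty+\theta R\|\le c_\alpha)=\E\big[1\{\|C_\infty\|\le c_\alpha\}e^{\theta\chi-\theta^2\E\chi^2/2}\big].
\]
This function of $\theta$ is real-analytic. It is nonincreasing on $[0,\infty)$ by Anderson's inequality, equals $1-\alpha$ at zero and vanishes at infinity. It is therefore strictly decreasing. For $KS_n^+$ the argument is the same, with $R\ge0$ supplying the monotonicity. This proves Theorem \ref{t4}.

\emph{Step 6: consistency.} Statements (\ref{pilot}), (\ref{tv}) and (\ref{leb}) hold under any fixed $P\in\cP$ for which $X$ has a density. They give $\bar I_n(z)\to I(z)$ in probability. Theorem \ref{t3} follows from Lemma \ref{l1} and the last assertion of Theorem \ref{t1}. \qed

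\subsection{Proof of Theorem \ref{t5}}

(i) Let $y$ and $B$ be as in the definition of $\mathcal Q(\gamma_n)$. Every cell has $\lambda_D(y)\ge\varepsilon^3$ and $\E n_D\ge\varepsilon nh^k$. Take $u=\varepsilon^3/2$. By Chernoff's bound and (\ref{pilot}), with probability tending to one uniformly, all cells are active and $\hat\omega_D(y,u)=u^2$. On that event,
\[
\bar I_n(y,B,u)=\frac{u^2}{n}\sum_{i=1}^n\E_{D(X_i)}[\Upsilon(y|X)1_B(X)].
\]
This is an average of bounded iid variables with mean at least $u^2\gamma_n$. By Theorem \ref{t1}, $KS_n\ge KS_n^+\ge u^2\sqrt n\gamma_n-O_P(1)$ uniformly, while the critical values are uniformly $O_P(1)$.

(ii) Let $\varphi\not\equiv0$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^k$, extended periodically. Put $f(x)=2\gamma_n\varphi(Nx)/\int_{[0,1]^k}\varphi$, where $N=\lfloor c\gamma_n^{-1/\beta}\rfloor$. Let $e(x)\in\{-1,1\}$ be constant on each of the $N^k$ grid cubes. For a small constant $c>0$ and large $n$, we have $\|ef\|_\beta\le1/2$ for all such $e$.

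Let $X$ be uniform, let $T$ be an independent fair coin, and put $\sigma=2T-1$. Let $Y(t)\in\{1,2\}$ and $C\in\{1/2,\infty\}$ satisfy Assumption \ref{a1}, with
\[
P(C=\infty|T,X)=\tfrac12\{1+\sigma e(X)/2\}.
\]
Define laws $P_e$ and $P_e'$ by
\[
P_e(Y(t)=1|X)=\tfrac12\{1+e(X)f(X)\},\qquad
P_e'(Y(t)=1|X)=\tfrac12\{1+(2t-1)f(X)/2\}.
\]
Both belong to $\cP(\beta,L)$, and $P_e$ satisfies $H_0$. Under $P_e'$ we have $\pi_t(1|x)\ge1/8$ and $\E\Upsilon(1|X)=\gamma_n$, so $P_e'\in\mathcal Q(\gamma_n)$.

Draw the signs $e$ independently and uniformly, and compare the two resulting mixture laws of the sample. Given the covariates, different cubes are independent. A censored observation has the same probability under $P_e$ and $P_e'$. With $w=3-2Y$, an uncensored observation $(\sigma,w)$ has conditional probabilities
\[
\tfrac18(1+\sigma e/2)(1+wef)\quad\text{and}\quad\tfrac18(1+\sigma e/2)(1+w\sigma f/2).
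\]
Averaged over $e$, both equal $\frac18(1+w\sigma f/2)$. A cube with a single observation therefore has the same law under the two mixtures.

For a cube with $j\ge2$ observations, convexity and subadditivity bound the squared Hellinger distance by $Kj\gamma_n^2$. The expected number of observations in such cubes is at most $n^2N^{-k}$. The squared Hellinger distance between the mixtures is thus at most
\[
K\gamma_n^2n^2N^{-k}=O(n^2\gamma_n^{2+k/\beta})\to0 .
\]
Hence the average power of any test over the $P_e'$ exceeds its average rejection probability over the $P_e$ by at most $o(1)$. \qed

\end{document}
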